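# Permutation inference in causal panels with general treatment patterns: a sharp logarithmic rate under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion estimators for causal panels are paired with a test that shifts residuals cyclically in time. Heiniger (2024) states a polynomial bound on its size distortion for any treatment pattern. We determine the worst case for stationary shocks with summable strong mixing coefficients and no estimation error. For unrestricted patterns the test can be invalid, even with two treated periods. Suppose instead that at most a share $\varepsilon$ of the periods is treated, and that the last and first treated periods are at least $1/\varepsilon$ apart across the ends of the sample. At any fixed level up to $1/3$, the largest over-rejection is then of exact order $1/\log(1/\varepsilon)$. The lower bound uses one periodically treated unit, holds at every polynomial mixing rate, and persists for two-way fixed effects residuals.

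*Matrix completion; Panel data; Permutation inference; Strong mixing; Lower bounds*

## 1 Introduction

Counterfactual methods for panel data are increasingly applied to policies that are switched on and off. Matrix completion (Athey et al., 2021) imputes untreated outcomes under such patterns, but inference is harder. Chernozhukov et al. (2021) compare the treated residuals with their cyclic shifts in time. For a fixed number of treated periods at the end of a sample of length $T$, they bound the size distortion under strong mixing by a multiple of $T^{-1/4}\log T$, plus estimation error.

Heiniger (2024, Theorem 1) states the same type of bound for any treatment assignment. It involves the fourth root of the treated share and a constant that depends on the number of treated cells. In applications this number is large and only the share is small. We ask how far the bound can be made uniform over treatment patterns.

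Let $m$ be the number of treated periods, and let $d$ be the distance from the last treated period to the first, measured across the ends of the sample. For stationary shocks with summable strong mixing coefficients and no estimation error, we find the following.

1) Some restriction on the pattern is needed. With $m=2$ and $d=1$, a 5% test can have limiting size 12.3%. The moving-block part of Heiniger's theorem is therefore false as stated.

2) If $m/T\le\varepsilon$ and $d\ge1/\varepsilon$, the test over-rejects by at most a multiple of $1/\log(1/\varepsilon)$, however the treated periods are arranged.

3) This rate is attained at every level up to $1/3$. No bound that is uniform over these patterns can decay like a power of the treated share.

4) The logarithmic regime begins at $m\approx\sqrt T$. If $m\le T^\gamma$ with $\gamma<1/2$, $d$ grows polynomially and the statistic has a density, the distortion is polynomially small. For each $\gamma\in[1/2,1)$ it can be of order $1/\log T$.

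Our main contribution is the matching pair 2) and 3). The closest finite-sample results assume absolute regularity ($\beta$-mixing). Barber and Pananjady (2025) obtain a sharp bound for conformal scores computed from consecutive periods, and Liang et al. (2025) treat time-shift tests for two independent series. We adapt their idea of exchanging two stretches of the sample. Under summable $\beta$-mixing coefficients it gives the rate $\sqrt\varepsilon$ for all the patterns in 2), so the two mixing conditions lead to very different guarantees for the same test. To our knowledge, neither logarithmic bound was known. Appendix A gives further background and credits the tools we use.

Section 2 describes the test and Section 3 states the results. Section 4 constructs the process behind the lower bound, and Section 5 concludes. All proofs are in Appendix B.

## 2 Permutation inference within matrix completion estimators

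We observe $N$ units over the periods $[T]=\{1,\dots,T\}$. The untreated outcome is the sum of a low-rank matrix, covariate terms, unit and time fixed effects, and a shock $U_{it}$. Under the sharp null of no effect, Heiniger's estimator fits this model to all cells and penalizes everything except the fixed effects.

Let $\mathcal M$ be the nonempty set of treated cells. It is fixed; an assignment independent of the shocks is covered by conditioning. Let $\mathcal T=\{t_1<\dots<t_m\}$ be the periods in which some unit is treated, and define the *wrap-around gap*
$$d=T+t_1-t_m .$$
A terminal block of treated periods has $d=T-m+1$. We write $t\oplus h$ for the element of $[T]$ congruent to $t+h$ modulo $T$.

**Definition 1 (Test statistic and p-value).** For $h=0,\dots,T-1$, let
$$s_h=\sum_{(i,t)\in\mathcal M}|U_{i,t\oplus h}|,\qquad p=\frac1T\,\#\{h:s_h\ge s_0\}.$$
The test at level $a$ rejects if $p\le a$.

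This is the moving-block p-value of Heiniger (2024) computed from the true shocks, which is the case of zero estimation error in his theorem. Our upper bounds concern $p$. For a residual-based $\hat p$ they apply through $P(\hat p\le a)\le P(p\le a+z)+P(|\hat p-p|>z)$. Our lower bound also covers estimated fixed effects.

Let $U_t$, $t\in\mathbb Z$, be the vector of shocks of the ever-treated units. Its strong mixing coefficient is
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(U_t,t\le0),\ B\in\sigma(U_t,t\ge k)\}.$$
The coefficient $\beta(k)$ is the total variation distance between the joint law of these two stretches and the product of their laws.

**Assumption 1 (Weak dependence).** $(U_t)$ is strictly stationary and $\sum_{k\ge1}\alpha(k)\le M$.

**Assumption 2 (Bounded density).** The statistic $s_0/|\mathcal M|$ has a density bounded by one.

With one treated unit, these are Heiniger's Assumptions 2.2 and 3. The value one is a normalization, since $p$ is scale invariant. With several independent treated units, $\alpha(k)$ is at most the sum of their coefficients (Bradley, 2005, Section 5), so $M$ grows with their number.

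## 3 Theoretical properties

We first show that the wrap-around gap cannot be ignored.

**Proposition 1 (Failure for a short gap).** Let one unit be treated in periods $1$ and $T$. There is a fixed, bounded, mean-zero, 1-dependent stationary process satisfying Assumption 2 such that $P(p=1/T)\ge1/24$ for every $T\ge3$. For $0<a\le1/2$,
$$\lim_{T\to\infty}P(p\le a)=\frac{(1+\sqrt{2a})^4-16a^2}{24}.$$

The limit is $0.123$ at $a=0.05$, whereas the bound in Heiniger's Theorem 1 tends to zero for this design. The proof of his Lemma B.2 treats the shifted statistics as a stationary sequence, which fails once the shifted pattern wraps around.

A long gap and a small treated share restore validity.

**Theorem 1 (Validity for general patterns).** Let $(U_t)$ be strictly stationary. Let $1\le k\le d$ be an integer with $\eta=mk/T+\alpha(k)<1$. There is an absolute constant $C$ such that, for all $a\in(0,1)$,
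$$P(p\le a)\le a+\frac{C}{\log(1/\eta)}.$$
If $s_0,\dots,s_{T-1}$ are almost surely distinct, then also $P(p\le a)\ge a-C/\log(1/\eta)$.

The next theorem shows that the logarithm is necessary.

**Theorem 2 (Lower bound).** Fix $a\in(0,1/3]$, $M>0$, $b\ge1$, $\kappa\ge b+1$ and $N\ge2$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, one can choose:

- a sample length $T\sim\varepsilon^{-\kappa}$;
- a design in which one unit is treated at equally spaced periods, with $m\le\varepsilon T$, $m\sim\varepsilon T$ and $d\ge1/\varepsilon$;
- bounded, mean-zero, strictly stationary shocks that are independent across units, satisfy $\sum_{k\ge1}k^{b-1}\alpha(k)\le M$ for each unit, and satisfy Assumption 2;

such that
$$P(p\le a)\ge a+\frac{c}{\log(1/\varepsilon)}.$$
The same inequality holds if the outcomes consist of fixed effects and these shocks, and the p-value is computed from the two-way fixed effects residuals.

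In the last statement the true factor matrix and covariate coefficients are zero. The residuals are those of Heiniger's estimator when its penalties remove these terms, that is, when it selects the correct model.

Fix $a$ and $M$. Let $D(\varepsilon)$ be the supremum of $P(p\le a)-a$ over all panel sizes, all designs with $m\le\varepsilon T$ and $d\ge1/\varepsilon$, and all shocks satisfying Assumptions 1 and 2.

**Corollary 1 (Exact rate).** For $a\in(0,1/3]$ and $M>0$, we have $D(\varepsilon)\asymp1/\log(1/\varepsilon)$ as $\varepsilon\to0$.

The lower bound is Theorem 2 with $b=1$. For the upper bound, monotonicity gives $\alpha(k)\le M/k$. Theorem 1 with $k=\lceil\varepsilon^{-1/2}\rceil$ then has $\eta\le(2+M)\sqrt\varepsilon$.

Polynomial accuracy returns if there are fewer treated periods or if the mixing condition is stronger.

**Theorem 3 (Few treated periods).** Under Assumptions 1 and 2, for $T\ge3$ and all $a\in(0,1)$,
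$$|P(p\le a)-a|\le C_M\left[\left(\frac{m^2\log^2T}{T}\right)^{1/3}+\frac{\log(3d)}{d}\right],$$
where $C_M$ depends only on $M$.

The bound is polynomially small if $m\le T^\gamma$ with $\gamma<1/2$ and $d$ is at least a positive power of $T$. For $\gamma\in[1/2,1)$, Theorem 2 with $b=1$ and $\kappa=1/(1-\gamma)$ gives a sequence of designs with $m\sim T^\gamma$, $d\gtrsim T^{1-\gamma}$ and distortion at least $c'/\log T$. The exponent $1/2$ is therefore the exact threshold under Assumptions 1 and 2.

**Proposition 2 (Absolute regularity).** If $(U_t)$ is strictly stationary and $1\le k\le d$, then
$$P(p\le a)\le a+3mk/T+2\beta(k).$$

Replacing $\alpha$ by $\beta$ in Assumption 1 thus turns the rate in Corollary 1 into $O(\sqrt\varepsilon)$.

## 4 Illustration

### 4.1 Data-generating process

We now define the example in Theorem 2. Its parameters are:

- $n=2\nu+1$, the least odd integer that is at least $8b\kappa\log_2(1/\varepsilon)$;
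- $L$, the least multiple of $4n$ that is at least $1/\varepsilon$;
- $T$, the least odd multiple of $n$ that is at least $L^\kappa$;
- $\mu=\min(a/4000,\,M/4)$.

Unit 1 is treated in periods $L,2L,\dots,mL$, where $m=\lfloor T/L\rfloor$. Since $T$ is odd and $L$ is even, $0<T-mL<L$. Hence $d>L$, and the design has the properties listed in Theorem 2.

**Bursts and marks.** Independently at each $\tau\in\mathbb Z$, a *burst* starts with probability $\mu/T$. It is of type I or type II with equal probability. A type I burst carries a mark $x\in\{0,1\}^{\mathbb Z_n}$. A type II burst carries a mark $y\in\{0,1\}^{\mathbb Z_n}$ with exactly $\nu$ ones.

Two consecutive bursts are *linked* if the first has type I, the second has type II, and the distance $\Delta$ between their starts is even and lies in $[2T/3,3T/4]$. For such a pair, put
$$W=\sum_{i\in\mathbb Z_n}x_i\,y_{i-\Delta}.$$
Given the starts and types, the marks $y$ are independent and uniform. Given these as well, the marks $x$ are independent. An unlinked $x$ is uniform on the cube. A linked $x$ is uniform subject to $W$ being even.

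**Profiles.** Let
$$\omega=\frac{a}{n+1/4},\qquad H=4n+8,\qquad \ell_0=4n\Big\lfloor\frac{\omega L}{8}\Big\rfloor,\qquad \ell_1=4n\Big\lfloor\frac{\omega L}{4\nu}\Big\rfloor .$$
For $\nu\ge4$ we have $\ell_0+(n+1)\ell_1\le3aL\le L$. For $u=0,\dots,L-1$, write $\bar u=u\bmod2$ and read the indices of marks modulo $n$. The two types have profiles
$$f^{\rm I}(u)=\begin{cases}Hx_u,&u<\ell_0,\\ H-4j+2\bar u,&\ell_0+(j-1)\ell_1\le u<\ell_0+j\ell_1,\quad 1\le j\le n+1,\\ 0,&\text{otherwise},\end{cases}$$
$$f^{\rm II}(u)=Hy_u+\bar u .$$
A burst that starts at $\tau$ and has profile $f$ contributes $(-1)^{\lfloor u/(2n)\rfloor}f(u)$ to period $\tau+u$. Each profile has period $2n$ within each aligned block of length $4n$, so every burst sums to zero.

**Shocks.** Let $B_t$ be the sum of the contributions to period $t$. Let the $\zeta_{it}$ be independent of the bursts and iid uniform on $(-1/(10m),1/(10m))$. Set
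$$U_{1t}=B_t+\zeta_{1t},\qquad U_{it}=\zeta_{it}\quad(i\ge2).$$
These shocks are bounded, stationary and of mean zero. Conditioning on everything except one $\zeta_{1t}$ with $t\in\mathcal T$ shows that $s_0/m$ has a density bounded by $10m^2$. Multiplying all shocks by $10m^2$ gives Assumption 2 and leaves the p-value unchanged, so we work with the unscaled version.

### 4.2 Source of the size distortion

The only long-range dependence is the parity of $W$. A pair of events, one from the past and one from the future, detects it with an advantage that is exponentially small in $n$. Strong mixing therefore barely registers it.

The p-value does register it. Almost every shift of the pattern meets each burst once, so the number of shifts with a very large statistic is proportional to $W$. Each unit of $W$ moves the critical value by half a period through an alternating sequence of wrapped and unwrapped shifts. The observed statistic is always of the unwrapped kind, and an even $W$ raises its rejection probability by about $\omega/4\asymp1/n$.

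## 5 Conclusion

Under summable strong mixing, the moving-block test on the true shocks is approximately valid for every pattern with a small treated share and a long wrap-around gap. Its worst-case over-rejection is logarithmic in that share. Both the gap and the logarithm matter for any theorem that aims to cover general assignments.

The lower bound is a statement about rates. Its constant is small, the process changes with $\varepsilon$, and the bursts are large relative to the background noise. It rules out better uniform bounds under the stated assumptions, but does not predict large distortions in typical data. We leave open the sharp polynomial exponent below the threshold and the effect of additional moment conditions.

## References

Athey, S., Bayati, M., Doudchenko, N., Imbens, G. and Khosravi, K. (2021). Matrix completion methods for causal panel data models. *JASA* 116, 1716–1730.

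Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys* 2, 107–144.

Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *JASA* 116, 1849–1864.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing* 17, 230–261.

Dehling, H. (1983). A note on a theorem of Berkes and Philipp. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 62, 39–42.

Heiniger, S. (2024). Data-driven model selection within the matrix completion method for causal panel data models. arXiv:2402.01069.

Jiang, H., Barber, R. F., Pananjady, A. and Xie, Y. (2026). Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292.

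Kushilevitz, E. and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Liang, R., Dyson, S., Barber, R. F. and Holz, D. E. (2025). False positive control in time series coincidence detection. arXiv:2512.17372.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Zhai, P. S., Cheng, M. and Wu, W. B. (2026). Conformal coverage of time series: validity and inference. arXiv:2609.33868.

## A Background on shift tests for dependent data

One line of work shows that the empirical distribution of the shifted statistics concentrates. This is the approach of Chernozhukov et al. (2021) and Heiniger (2024), and Theorem 3 follows it. It cannot give Theorem 1, because that distribution remains random in the example of Section 4.

A second line compares the sample with a rearranged copy in total variation. Barber and Pananjady (2025) introduce switch coefficients for this purpose, and Jiang et al. (2026) use cyclic embeddings. Liang et al. (2025) treat wrap-around shifts under $\beta$-mixing, with a stability condition on the statistic and an inflated p-value. Proposition 2 is a direct adaptation of the switch argument. Zhai et al. (2026) study split conformal prediction under functional dependence instead of mixing.

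Strong mixing controls only product events and does not provide couplings in high dimension (Dehling, 1983). Product events are the rectangles of communication complexity, from which we borrow two devices. Lemma B.1 is based on binary search for comparing two numbers (see Kushilevitz and Nisan, 1997). Lemma B.3 is a version of Lindsey's lemma on inner-product parity (see Chor and Goldreich, 1988).

## B Proofs

### B.1 Additional notation

Indices of $s_h$ are read modulo $T$. The rotated sample is $U^g_t=U_{t\oplus g}$, so that $s_h(U^g)=s_{g+h}(U)$. Signs take values in $\{-1,0,1\}$.

For $1\le k\le d$, choose integers $u,v\ge0$ with $u+v=k-1$, $u<t_1$ and $v\le T-t_m$. For $g\in\{0,\dots,T-1\}$, define
$$G_0=\{1,\dots,u\}\cup\{T-v+1,\dots,T\},\qquad G_1=\{(T-g)\oplus j:1\le j<k\}.$$
Then $G_0\cap\mathcal T=\emptyset$. Split the positions outside $G_0\cup G_1$ into those at most $T-g$ and those above $T-g$. We use the following fact.

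**(R)** Each of the two groups has the same law in $U$ as in $U^g$. In both samples, the groups come from stretches of the process at least $k$ periods apart.

The first claim is stationarity. In $U$, the groups are separated by $G_1$. In $U^g$, the first group comes from times at least $g+u+1$ and the second from times at most $g-v$.

### B.2 Proof of Proposition 1

Let $U_{1t}=\sigma_t(1+\xi_t-\xi_{t-1})$, where the $\xi_t$ are iid uniform on $(0,1)$ and the $\sigma_t$ are independent random signs. Then
$$s_0=2+\xi_1-\xi_0+\xi_T-\xi_{T-1},\qquad s_h=2+\xi_{h+1}-\xi_{h-1}<3\quad(h\ge1).$$
The statistic $s_0$ is distributed as a sum of four independent uniforms. It has a bounded density, so Assumption 2 holds after rescaling. Moreover $P(p=1/T)\ge P(s_0>3)=1/24$.

The $s_h$ with $h\ge1$ split into three iid subsequences. Their empirical distribution function therefore converges uniformly to a triangular one, whose upper $a$-quantile is $3-\sqrt{2a}$. Hence $P(p\le a)\to P(s_0>3-\sqrt{2a})$, which is the stated expression. ∎

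### B.3 Proof of Theorem 1

We show that the first $K\asymp\log(1/\eta)$ moments of the p-value are nearly those of a uniform variable.

**Lemma B.1 (Simultaneous comparisons).** Let $Y,Z\in\mathbb R^K$ have joint law $P$, and let $Q$ be the product of their laws. Suppose $|P(A\times B)-Q(A\times B)|\le\alpha$ for all Borel sets $A,B$. If the event $E$ is determined by the signs of $Y_j-Z_j$, $j\le K$, then for every $q\in(0,1)$,
$$|P(E)-Q(E)|\le4(14/q)^K\alpha^{1-q}.$$

*Proof.* Call a finite family of rectangles $A_i\times B_i$ *separated* if the $A_i$ are disjoint and the $B_i$ are disjoint. If $D$ is its union and the $\sigma_i$ are independent random signs, then
$$P(D)-Q(D)=E_\sigma\operatorname{Cov}\Big(\sum_i\sigma_i1_{A_i}(Y),\sum_i\sigma_i1_{B_i}(Z)\Big).$$
Each sum is a difference of two indicators. Hence $|P(D)-Q(D)|\le4\alpha$.

Take an index $j$ and a rectangle $R=A\times B$ with $Q(R)>0$. Let $x$ be a median of $Y_j$ given $Y\in A$. Cut $A$ according to the sign of $y_j-x$, and cut $B$ according to the sign of $z_j-x$. On seven of the nine resulting rectangles the sign of $y_j-z_j$ is constant. The other two, where both coordinates are below $x$ or both are above, form a separated family of $Q$-mass at most $Q(R)/2$.

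Repeat the operation on these two rectangles, and continue, discarding $Q$-null rectangles. Label each resolved rectangle by its round $r\ge0$ and by its position $\ell\in\{1,\dots,7\}$. The resolved rectangles cover $R$ up to a $Q$-null set. Those with label $(r,\ell)$ form a separated family of mass at most $2^{-r}Q(R)$, and $\ell$ determines the sign.

Apply this procedure with $j=1$ to the whole space, then with $j=2$ to each resolved rectangle, and so on up to $j=K$. We obtain disjoint sets $D_{\mathbf r,\boldsymbol\ell}$, indexed by $\mathbf r\in\{0,1,\dots\}^K$ and $\boldsymbol\ell\in\{1,\dots,7\}^K$, that cover $Q$-almost everything. Each is the union of a separated family, has constant signs, and has $Q$-mass at most $2^{-\sum_jr_j}$. Summing over those contained in $E$ gives
$$Q(E)-P(E)\le7^K\sum_{\mathbf r}\min\big(4\alpha,2^{-\sum_jr_j}\big)\le7^K(4\alpha)^{1-q}(1-2^{-q})^{-K}.$$
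Now use $1-2^{-q}\ge q/2$, and apply the same bound to the complement of $E$. ∎

**Lemma B.2 (Rotation).** Let $g,h_1,\dots,h_K$ be independent and uniform on $\{0,\dots,T-1\}$, and independent of $U$. Under the conditions of Theorem 1, the laws of
$$\big(\operatorname{sgn}(s_{h_j}-s_0)\big)_{j\le K}\quad\text{and}\quad\big(\operatorname{sgn}(s_{g+h_j}-s_g)\big)_{j\le K}$$
are within $\eta_K=9\cdot28^K\sqrt\eta$ in total variation.

*Proof.* The two vectors are the same function of $U$ and of $U^g$, respectively. This function uses only positions in $\mathcal T\cup\bigcup_j(\mathcal T\oplus h_j)$. That set meets $G_0$ with probability at most $Kmk/T$, and it meets $G_1$ with probability at most $(K+1)mk/T$.

Fix values of $g,h_1,\dots,h_K$ for which it meets neither. Each $s_{h_j}-s_0$ is then a function of the first group in (R) minus a function of the second. By Lemma B.1 with $q=1/2$, both sign vectors are within $4\cdot28^K\sqrt{\alpha(k)}$ of the law obtained by making the groups independent. By (R), this law is the same for both. The total distance is at most $(2K+1)mk/T+8\cdot28^K\sqrt{\alpha(k)}\le\eta_K$. ∎

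To prove the theorem, let $V$ be an independent uniform variable on $(0,1)$ and put
$$p^\circ=\frac1T\sum_h\big(1\{s_h>s_0\}+V1\{s_h=s_0\}\big).$$
For any fixed sample and uniform $g$, the variable $p^\circ(U^g)$ is exactly uniform. For $r\le K$,
$$E(p^\circ)^r=E\prod_{j=1}^r\big(1\{s_{h_j}>s_0\}+V1\{s_{h_j}=s_0\}\big).$$
The product lies in $[0,1]$, so Lemma B.2 gives $|E(p^\circ)^r-1/(r+1)|\le\eta_K$.

Let $\varphi$ and $\psi$ be the characteristic functions of $p^\circ$ and of a uniform variable. Taylor's formula gives
$$|\varphi(z)-\psi(z)|\le\eta_K\sum_{r=1}^K\frac{|z|^r}{r!}+\frac{2|z|^{K+1}}{(K+1)!}.$$
Esseen's smoothing inequality (Petrov, 1975, Chapter V), for a reference law with density bounded by one, states that for every $\Lambda>0$,
$$\sup_{0\le a\le1}|P(p^\circ\le a)-a|\le\int_{-\Lambda}^{\Lambda}\frac{|\varphi(z)-\psi(z)|}{|z|}\,dz+\frac C\Lambda .$$
Take $\Lambda=K/3$, so that $\Lambda^{K+1}\le(K+1)!$. The right side is then at most $2\eta_Ke^{K/3}+C'/K$.

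Choose $K=\lfloor\log(1/\eta)/16\rfloor$; the theorem is trivial if $K=0$. Since $28e^{1/3}<e^4$, the first term is at most $18\eta^{1/4}$. The sum is therefore $O(1/\log(1/\eta))$.

Finally, $p\ge p^\circ$ always. If the statistics are distinct, then also $p\le p^\circ+1/T\le p^\circ+\eta$. Both claims follow. ∎

### B.4 Proof of Theorem 2

We use the process of Section 4.1 and take $\varepsilon$ small. Put
$$\rho=\binom n\nu^{-1/2},\qquad \xi=\frac{n^2}L+\frac LT .$$
Then $\rho\le2^{-n/4}\le\varepsilon^{2b\kappa}$ and $\xi=o(1/n)$.

**Lemma B.3 (Parity is hidden from product events).** Let $x$ be uniform on the cube, and let $y$ be independent of $x$ and uniform among vectors with $\nu$ ones. For all functions $F,G$ with values in $[0,1]$,
$$|E\,F(x)G(y)(-1)^W|\le\rho .$$

*Proof.* Let $\hat F(z)=E\,F(x)(-1)^{x\cdot z}$. Parseval's identity gives $\sum_z\hat F(z)^2\le1$. The expression is at most the average of $|\hat F(z)|$ over $\binom n\nu$ distinct vectors $z$. Apply the Cauchy–Schwarz inequality. ∎

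**Lemma B.4 (Mixing).** The shocks of unit 1 satisfy
$$\alpha(k)\le\frac{\mu L}{T}1\{k<L\}+2\rho\,1\{k<2T\}.$$

*Proof.* Let $A$ depend on the bursts that start at times $\le0$ and on the noise at those times. Let $B$ depend on the bursts and noise at times $\ge1$. At most one link crosses from the first set of bursts to the second. Let $P_0$ be the law obtained by making the mark $x$ of that link uniform. The two halves are independent under $P_0$.

Condition on all starts and types. If a link crosses, $P$ has density $1+(-1)^W$ with respect to $P_0$. Averaging $1_A$ and $1_B$ over the remaining variables gives a function of $x$ and a function of $y$. Lemma B.3 yields $|P(A\cap B)-P_0(A)P_0(B)|\le\rho$. Taking $A$ or $B$ to be the whole space shows that $P(B)=P_0(B)$ and $|P(A)-P_0(A)|\le\rho$. Hence $|P(A\cap B)-P(A)P(B)|\le2\rho$.

For $k\ge L$, bursts that start at times $\le0$ do not reach period $k$, so $\alpha(k)\le2\rho$. For $k<L$, deleting these bursts changes an event in $\sigma(U_t,t\ge k)$ with probability at most $\mu L/T$. This gives the additional term.

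Finally, a mark depends only on its own randomization and on the bursts in the next $3T/4$ periods. So $\alpha(k)=0$ for $k\ge2T$. ∎

Since $L^{b+1}\le T$, it follows that
$$\sum_kk^{b-1}\alpha(k)\le\mu+2\rho(2T)^b\le M .$$
The other units have iid shocks. It remains to bound the rejection probability.

**Step 1: Reduction to the circle.** Define two auxiliary models. Both use only the bursts that start in $[T]$, and both wrap these bursts around modulo $T$. Under $P'$, pairs inside $[T]$ are linked by the original rule. Under $Q$, all marks are independent and uniform. Let $J$ be the number of bursts.

In both models, the test is applied to $B_t+\tilde\zeta_t$. For the true shocks we take $\tilde\zeta_t=\zeta_{1t}$. For the fixed effects residuals we take
$$\tilde\zeta_t=\zeta_{1t}-\bar\zeta_{1}-\frac1{N-1}\sum_{i\ge2}(\zeta_{it}-\bar\zeta_i),$$
where bars denote time averages. In either case, $\tilde\zeta$ is independent of the bursts, has a rotation-invariant law, and satisfies $m|\tilde\zeta_t|<1/2$.

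In the original process, a burst crosses an end of the sample with probability at most $2\mu L/T$. Otherwise $\sum_{t\in[T]}B_t=0$, and the fixed effects residual of unit 1 equals $(1-1/N)(B_t+\tilde\zeta_t)$. The last burst in the sample may be linked to a later one. By Lemma B.3, this changes the law of its mark by at most $\rho$ in total variation. In both versions of the test,
$$P(p\le a)\ge P'(p\le a)-2\mu L/T-\rho. \tag{B.1}$$

The statistics $s_h$ are almost surely distinct. Indeed, the pattern has a unique longest circular gap, so its $T$ shifts are different sets. Given the bursts, $s_h-s_{h'}$ is piecewise affine in $\tilde\zeta$. On each piece its gradient has both zero and nonzero entries, because $2m<T$. Since $\tilde\zeta$ has a density on $\mathbb R^T$ or on the zero-sum hyperplane, ties have probability zero.

Under $Q$, the sample is rotation invariant given $J$. Therefore
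$$\text{under }Q\text{ and given }J,\quad p\text{ is uniform on }\{1/T,\dots,1\}. \tag{B.2}$$

We also record how a shift meets a burst that starts at $\tau$. Let $e\in[T]$ be congruent to $\tau-h$ modulo $T$. If $e\le mL$, the set $\mathcal T\oplus h$ meets the burst exactly once, at the offset $u=(-e)\bmod L$. If $e>mL$, it misses the burst.

**Step 2: Exactly two linked bursts.** Suppose the only bursts start at $\tau$ and $\tau+\Delta$, and that they satisfy the linking rule. They do not overlap on the circle. Fix $\Delta$ and the marks, and put $\delta=\Delta/T\in[2/3,3/4]$.

Index the shifts by the value $e$ for the first burst. Call $e$ *unwrapped* if $e\le T-\Delta$, and *wrapped* otherwise. The observed statistic corresponds to $e=\tau$, which is uniform over the unwrapped values.

Apart from fewer than $2L$ values of $e$, both bursts are met, at offsets $u$ and $u'$. The statistic then differs by less than $1/2$ from the integer
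$$f^{\rm I}(u)+f^{\rm II}(u').$$
Modulo $L$, we have $u'\equiv u-\Delta$ for unwrapped $e$ and $u'\equiv u-\Delta+T$ for wrapped $e$. Recall that $2n$ divides $L$, that $\Delta$ is even, and that $T$ is an odd multiple of $n$. Hence $u'\equiv u-\Delta\pmod n$ in both cases. The parities of $u$ and $u'$ agree for unwrapped $e$ and differ for wrapped $e$.

Within each class, $u$ is uniform on $\{0,\dots,L-1\}$ up to an error $O(L/T)$ in total variation. As $n$ is odd, the residues of $u$ modulo $n$ and modulo $2$ are jointly uniform on each piece of the profile $f^{\rm I}$. The integer values, in decreasing order, therefore occupy the following shares of all shifts. The three middle rows are repeated for $j=1,\dots,n+1$.

| Value | Class | Share |
|---|---|---|
| at least $2H$ | both | $W\omega/2$ |
| $2H-4j+3$ | unwrapped | $(1-\delta)\omega/2$ |
| $2H-4j+2$ and $2H-4j+1$ | wrapped | $\delta\omega$ |
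| $2H-4j$ | unwrapped | $(1-\delta)\omega/2$ |
| at most $H+1$ | both | the remainder |

The first row arises when $u<\ell_0$ and $x_u=y_{u-\Delta}=1$. The middle rows arise when $u$ lies in the $j$th step of $f^{\rm I}$ and $y_{u-\Delta}=1$. Each entry has a rounding error $O(n/L)$, so all cumulative shares are correct up to $O(\xi)$. The same holds for shares within the unwrapped class, where the first row has share $W\omega/2$ and each unwrapped row has share $\omega/2$.

Measure cumulative shares from the top, in units of $\omega$. The unwrapped rows lie within $(1-\delta)/2\le1/6$ of the set $W/2+\mathbb Z$. The level $a$ lies at $n+1/4$, which is at distance at least $1/4$ from this set. Since $0\le W\le\nu$, it lies below the first row and above the last.

As $\xi=o(\omega)$, the level falls strictly inside the wrapped rows. So for an unwrapped $e$, rejection is decided by its row, whatever the noise. The share of unwrapped values that reject is, up to $O(\xi)$,
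$$\begin{aligned}
\Big(\frac W2+n-\frac W2+\frac12\Big)\omega&=a+\frac\omega4&&\text{if $W$ is even},\\
\Big(\frac W2+n-\frac{W+1}2+\frac12\Big)\omega&=a-\frac\omega4&&\text{if $W$ is odd}.
\end{aligned}$$
Under $P'$, $W$ is always even. Under $Q$, it is even with probability $1/2$. The conditional rejection probabilities thus differ by $\omega/4+O(\xi)\ge a/(5n)$.

The event considered in this step has probability
$$\frac14\Big(\frac\mu T\Big)^2\Big(1-\frac\mu T\Big)^{T-2}\sum_{\substack{\Delta\text{ even}\\2T/3\le\Delta\le3T/4}}(T-\Delta)\ \ge\ \frac{\mu^2}{400}$$
for large $T$. The two models coincide on all other configurations with $J\le2$. Hence
$$P'(p\le a,J\le2)-Q(p\le a,J\le2)\ge\frac{\mu^2a}{2000\,n}. \tag{B.3}$$

**Step 3: Three or more bursts.** The sample contains at most one linked pair, because $\Delta>T/2$. Draw a sample from $Q$. If a pair with starts $\tau$ and $\tau+\Delta$ satisfies the linking rule, choose $I$ uniformly among the $\nu$ indices with $y_{I-\Delta}=1$, and flip $x_I$ when $W$ is odd. The result has law $P'$.

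The flip changes the first burst only at offsets congruent to $I$ modulo $n$. It therefore changes at most $T/n$ of the statistics $s_h$. It changes $s_0$ only if $I\equiv-\tau\pmod n$, which has conditional probability at most $1/\nu$. If $s_0$ is unchanged, the p-value moves by at most $1/n$. Using (B.2) and $Q(J\ge3)\le\mu^3/6$, we obtain
$$P'(p\le a,J\ge3)-Q(p\le a,J\ge3)\ge-\frac{\mu^3}6\Big(\frac1n+\frac1T+\frac1\nu\Big)\ge-\frac{2\mu^3}{3n}\ge-\frac{\mu^2a}{6000\,n}. \tag{B.4}$$

**Step 4: Conclusion.** By (B.2), $Q(p\le a)\ge a-1/T$. Combining this with (B.1), (B.3) and (B.4) gives
$$P(p\le a)\ge a+\frac{\mu^2a}{3000\,n}-o(1/n).$$
Since $n\asymp\log(1/\varepsilon)$, the theorem follows. ∎

### B.5 Proof of Theorem 3

Let $q=1/\log T$. Put $\phi(0)=1$, and $\phi(k)=4(14/q)^2\alpha(k)^{1-q}$ for $k\ge1$. Hölder's inequality gives $\sum_{k=1}^T\alpha(k)^{1-q}\le e(1+M)$. Hence
$$\Sigma:=\sum_{k=0}^T\phi(k)\le C_M\log^2T .$$
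By monotonicity, $k\phi(k)\le\Sigma$ for $k\le T$. Define $F(x)=P(s_0<x)$ and $\hat F(x)=T^{-1}\#\{h:s_h<x\}$, so that $p=1-\hat F(s_0)$.

**Mean.** If no treated period wraps under the shift $h$, or if all do, then $s_h$ has the law of $s_0$. Otherwise the pattern is cut between some $t_j$ and $t_{j+1}$. For each $j$, this happens for $k_j=t_{j+1}-t_j$ shifts. The two pieces are $k_j$ apart in $s_0$ and $d$ apart in $s_h$.

Compare both statistics with a sum of independent pieces, using Lemma B.1. The first comparison costs at most $\phi(k_j)$. For the second, take $K=1$, exponent $1/\log(3d)$ in place of $q$, and $\alpha(d)\le M/d$. It costs at most $C_M\log(3d)/d$. Averaging over $h$ gives
$$|E\hat F(x)-F(x)|\le b_0:=\frac{m\Sigma}T+\frac{C_M\log(3d)}d .$$

**Variance.** Fix $h,h'$ and put
$$\Phi=\sum_{t,t'\in\mathcal T}\phi\big(|(t\oplus h)-(t'\oplus h')|\big).$$
Suppose that $\mathcal T\oplus h$ and $\mathcal T\oplus h'$ are disjoint. Sort their union and divide it into maximal runs of periods from the same set. From left to right, make each run independent of all later runs. At each step, condition on the earlier runs and apply Lemma B.1 with $K=2$.

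The gaps between successive runs correspond to distinct terms of $\Phi$. So the probabilities of $\{s_h<x\}$, of $\{s_{h'}<x\}$ and of their intersection each change by at most $\Phi$ in total. At the end the two events are independent. The covariance of their indicators is therefore at most $3\Phi$.

If the two sets intersect, this bound holds because $\Phi\ge1$. Averaging over $h,h'$ gives
$$\operatorname{Var}\hat F(x)\le w:=\frac{6m^2\Sigma}T .$$

**Size.** We may assume $w<1$. Put $z=w^{1/3}$. As $F$ is continuous, we can choose $x_\pm$ with $F(x_\pm)=1-a\pm(b_0+z)$. If such a value lies outside $(0,1)$, the corresponding bound below is trivial.

If $p\le a$ and $s_0\le x_-$, then $\hat F(x_-)\ge E\hat F(x_-)+z$. If $p>a$ and $s_0\ge x_+$, then $\hat F(x_+)\le E\hat F(x_+)-z$. Chebyshev's inequality gives
$$|P(p\le a)-a|\le b_0+z+w/z^2=b_0+2w^{1/3}.$$
Since $m\Sigma/T\le w\le w^{1/3}$, the theorem follows. ∎

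### B.6 Proof of Proposition 2

Let $g$ be uniform and independent of $U$. Define $p_g$ like $p$, but count only the shifts $h$ for which $\mathcal T\oplus h$ avoids $G_0\cup G_1$. Then $p-2mk/T\le p_g\le p$.

The set $\mathcal T$ avoids $G_1$ except with probability at most $mk/T$. When it does, $p_g$ depends only on the two groups in (R). The laws of $p_g(U)$ and $p_g(U^g)$ are then within $2\beta(k)$ in total variation. Hence
$$P(p(U)\le a)\le P\big(p(U^g)\le a+2mk/T\big)+mk/T+2\beta(k).$$
For every fixed sample, $p(U^g)$ is a valid p-value over the uniform choice of $g$. The probability on the right is thus at most $a+2mk/T$. ∎
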